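\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diam}{\textnormal{diam}}
\newcommand{\diag}{\textnormal{diag}}
\newcommand{\var}{\textnormal{Var}}
\newcommand{\covar}{\textnormal{Cov}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{On the Number of Trajectories Needed to Estimate\\ Edge-Reinforced Random Walks with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge-reinforced random walk (ERRW) on a finite graph is specified by its initial edge weights. Ding and Anantharam showed that weights confined to a fixed interval can be recovered to relative error $\epsilon$, with probability $1-\delta$, from $O(d_{\max}^6\epsilon^{-2}\log(n/\delta))$ long trajectories. We remove the restriction on the size of the weights and determine how many long trajectories are needed. The number is of order $1+q^2/\epsilon^2$, where $q$ is the $(1-\delta)$-quantile of the maximum modulus of a massive Gaussian free field on the line graph. The implied constants depend only on how far the first step of the walk is from being deterministic. For bounded weights the number is $(1+o(1))q^2/\epsilon^2$. Its worst-case value on $m$ edges, at fixed confidence, is $(4+o(1))\epsilon^{-2}\log m$. When the weights and the graph are large enough, a constant number of trajectories suffices. The upper bounds are attained by a bias-corrected maximum likelihood estimator with no tuning parameters.
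\end{abstract}

\section{Introduction}

The transition matrix of a finite irreducible Markov chain can be learned from one long trajectory, and the statistical question is how long that trajectory must be~\cite{wk}. A walk that prefers the edges it has already used behaves differently. Its early choices have a lasting effect, so even an infinite trajectory carries only a finite amount of information about the initial preferences. The basic resource is then the number of independent trajectories. This paper answers the following question.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\emph{Given a graph and arbitrary positive initial weights, how many long trajectories of the reinforced walk are necessary and sufficient to recover every weight to a prescribed relative accuracy?}}}
\end{center}

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges, maximum degree $d_{\max}$ and diameter $\diam$. The edge-reinforced random walk with initial weights $A=(a_e)_{e\in E}\in(0,\infty)^E$ starts at a vertex $v_0$. At each step it chooses an incident edge with probability proportional to its current weight, crosses it, and adds $1$ to that weight. As in~\cite{da}, we take $\deg(v_0)\ge2$. We write
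\[
a_v:=\sum_{e\ni v}a_e,\qquad o_v:=a_v+1-\ind_{v=v_0},\qquad \ua:=\min_e a_e,\qquad \oa:=\max_e a_e .
\]
Products, quotients and functions of vectors in $\R^E$ are taken entrywise, and $x\cdot y$ is the usual inner product.

The estimation problem was introduced by Ding and Anantharam~\cite{da}. They showed that one trajectory is not enough. Their main theorem treats $\ua$ and $\oa$ as constants. It states that a moment estimator has relative error $O(\epsilon)$ with probability $1-\delta$ when it is given
\begin{equation}\label{eq:DA}
K=O_{\ua,\oa}\Big(\frac{d_{\max}^6}{\epsilon^2}\log\frac{nd_{\max}}{\delta}\Big)
\quad\text{trajectories of length}\quad
T=\Big(\frac{d_{\max}}{\epsilon}\Big)^{O_{\ua,\oa}(\diam)} .
\end{equation}
Their later paper~\cite{da2} studies entropy rates and Kullback--Leibler divergences of ERRWs. We know of no published improvement of~\eqref{eq:DA}.

\subsection{The random environment as an exponential family}

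An ERRW is a mixture of reversible Markov chains~\cite{kr,mor}. One first draws conductances $(w_e)$, defined up to a common factor, and then runs the chain $P_{ij}=w_{ij}/w_i$, where $w_i:=\sum_{e\ni i}w_e$. For $e=\{i,j\}$ put
\[
U_e:=P_{ij}P_{ji},\qquad Y_e:=\tfrac12\log U_e .
\]
By the ``magic formula'', the environment has density $\exp(A\cdot Y-F(A))$ with respect to a measure that does not depend on $A$, where~\cite{mor,stz}
\begin{equation}\label{eq:F}
F(A)=\sum_{e\in E}\big(\log\Gamma(a_e)-a_e\log2\big)-\sum_{v\in V}\log\Gamma(o_v/2).
\end{equation}
This exponential-family form is made explicit in~\cite[Theorem 5.1]{da2}. It gives $\E Y=\nabla F(A)$ and $\E e^{(A'-A)\cdot Y}=e^{F(A')-F(A)}$ for every $A'\in(0,\infty)^E$.

\subsection{The estimation problem and the results}

We know $G$ and $v_0$, and we observe $K\ge1$ independent trajectories of length $T$. Following~\cite{da}, the error of an estimate is
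\[
d(A,\hat A):=\max_e\max\{a_e/\hat a_e,\ \hat a_e/a_e\}-1 .
\]
We want $d(A,\hat A)\le\epsilon$ with probability at least $1-\delta$. Throughout, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$.

The Fisher information of one environment about $\log A$, and its inverse, are
\[
J:=\diag(A)\,\nabla^2F(A)\,\diag(A),\qquad \Sigma:=J^{-1}.
\]
We will see that $J$ is a weighted Laplacian on the line graph of $G$ plus a bounded mass term. Thus $\eta\sim\mathcal N(0,\Sigma)$ is a massive Gaussian free field. Put $\sigma_e^2:=\Sigma_{ee}$ and $\sigma_*:=\max_e\sigma_e$. Define $q=q(A,\delta)$, and its union-bound version $\bar q\ge q$, by
\[
\P(\|\eta\|_\infty>q)=\delta,\qquad\qquad \sum_{e}\exp\Big(-\frac{\bar q^2}{2\sigma_e^2}\Big)=\frac\delta4 .
\]
Our only assumption on the weights is
\begin{equation}\label{eq:rho}
\rho(A):=1-\sum_{e\ni v_0}(a_e/a_{v_0})^2\ \ge\ \rho_0>0 .
\end{equation}
The number $\rho=\rho(A)$ is the probability that two independent trajectories take different first steps. It is always positive, and it is at least $\ua/(\ua+\oa)$, so the setting of~\cite{da} is included. Remark~\ref{rem:root} shows that some such condition is needed. From now on~\eqref{eq:rho} is in force. \emph{The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\rho_0$ unless stated otherwise.} The constants $C_\gamma$ may also depend on a slack parameter $\gamma\in(0,1)$.

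Theorems~\ref{thm:lower} and~\ref{thm:main} and Corollary~\ref{cor:regimes} give the following numbers of trajectories for small $\epsilon$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
\textbf{Setting} & \textbf{Necessary and sufficient $K$}\\ \hline
Any graph, any weights & $\Theta(1+q^2/\epsilon^2)$\\ \hline
$\oa$ bounded, $\epsilon\to0$, $m/\delta\to\infty$ & $(1+o(1))\,q^2/\epsilon^2$\\ \hline
Worst case on $m$ edges, $\delta$ fixed, $\epsilon\to0$, $m\to\infty$ & $(4+o(1))\,\epsilon^{-2}\log m$\\ \hline
$\min\{\sqrt{\ua},\,m\}\ge\epsilon^{-2}\log(4m/\delta)$ & $\Theta(1)$\\ \hline
\end{tabular}
\end{center}

The second row identifies the leading constant in the setting of~\eqref{eq:DA}. The last row has no counterpart for bounded weights. It shows that distant heavy edges share information, so that far fewer than $\epsilon^{-2}$ trajectories can be enough. The lower bound is local to each $A$ and allows $T=\infty$. The upper bounds hold for $T\ge T_0$, where $T_0$ is given in~\eqref{eq:T0}. In the setting of~\eqref{eq:DA}, this length no longer contains the factor $\epsilon^{-O(\diam)}$. We do not claim that $T_0$ is optimal.

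\section{Learning Arbitrary Weights}

We use four known results. In each, $|\cdot|$ is a Euclidean norm, $Z$ is the corresponding standard Gaussian vector, and $\Phi$ is the standard normal distribution function.

\begin{itemize}
\item[(T1)] \emph{Isoperimetry}~\cite{bl}. Let $\nu\propto e^{-\mathcal V}$ be a probability measure with $\mathcal V(x)-b|x|^2/2$ convex, where $b>0$. If $N$ is $\lambda$-Lipschitz and $s\ge0$, then
\[
\Phi^{-1}(\nu(N\le t+s))\ge\Phi^{-1}(\nu(N\le t))+s\sqrt b/\lambda .
\]
\item[(T2)] \emph{Talagrand's subgaussian comparison}~\cite{tal},~\cite[Section 8.6]{ver}. Suppose that $\P(|\langle t,y\rangle|>bu|t|)\le4e^{-u^2}$ for all $t$ and all $u\ge0$. If $N$ is a $\lambda$-Lipschitz seminorm, then $N(y)\le Cb(\E N(Z)+\lambda u)$ with probability at least $1-2e^{-u^2}$. Here $C$ is absolute.
\item[(T3)] \emph{Harg\'e's inequality}~\cite{harge}. If $g\ge0$ is convex and $\mathcal C$ is a symmetric convex set, then $\E[g(Z)\ind(Z\in\mathcal C)]\le\E g(Z)\,\P(Z\in\mathcal C)$. This also follows by applying the Gaussian correlation inequality~\cite{royen} to the sublevel sets of $g(x)+g(-x)$.
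\item[(T4)] \emph{Wells' extension theorem}~\cite{wells},~\cite[Theorem 3.4]{alm}. Suppose that for all $x,y$ in a set $\mathcal B$,
\[
f(y)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle\le\tfrac\lambda4|x-y|^2-\tfrac1{4\lambda}|\nabla f(x)-\nabla f(y)|^2 .
\]
Then $f|_{\mathcal B}$ extends to the whole space with a $\lambda$-Lipschitz gradient. If $\mathcal B$ is convex and $\nabla f$ is $\vartheta$-Lipschitz on it, the left side is at most $\vartheta|x-y|^2/2$, so $\lambda=3\vartheta$ is admissible.
\end{itemize}

We also use two classical Gaussian inequalities. By Anderson's inequality, translating a centered Gaussian vector or enlarging its covariance cannot increase the probability of a symmetric convex set. By Slepian's inequality, increasing the correlations of standard normal variables stochastically decreases their maximum.

These results are applied on $\R^E$ with the inner product $\langle x,y\rangle_J:=x\cdot Jy$ and its norm $|x|_J$. The standard Gaussian vector is then $\eta$. Let $\omega:=\E\|\eta\|_\infty$, so that $\omega\ge c\sigma_*$. We have $q\ge\sigma_*\Phi^{-1}(1-\delta/2)$. Also, $q$ is at least the median of $\|\eta\|_\infty$, which is at least $\omega-C\sigma_*$ by (T1). Hence
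\begin{equation}\label{eq:q}
\omega+\sigma_*\sqrt{\log(1/\delta)}\le Cq,\qquad q\le\bar q\le\sigma_*\sqrt{2\log(4m/\delta)} .
\end{equation}

\subsection{The Fisher information as a massive Laplacian}

Let $\Psi$ be the digamma function and put $\chi(t):=t^2\Psi'(t)-t$. We have $\Psi'(t)=\int_0^\infty e^{-ts}k(s)\,ds$ with $k(s)=s/(1-e^{-s})$, and $k'$ increases from $1/2$ to $1$. Integration by parts gives $\chi(t)=t\int_0^\infty e^{-ts}k'(s)\,ds$. Therefore
\[
\chi\text{ is decreasing},\qquad \tfrac12\le\chi\le1,\qquad |t\chi'(t)|\le2 .
\]
The duplication formula $4\Psi'(2t)=\Psi'(t)+\Psi'(t+\frac12)$ yields
\begin{equation}\label{eq:dup}
t^2\Psi'(t+\tfrac12)=t-\big(\chi(t)-\chi(2t)\big)\le t .
\end{equation}

For each vertex $v$, let $p_v$ be the probability vector $p_v(e):=\ind(v\in e)\,a_e/a_v$. For distinct edges $e,f$ meeting at $v$, let $c_{ef}:=a_ea_f/(2a_v)$, and let $c_{ef}:=0$ for all other pairs. Differentiating~\eqref{eq:F} twice gives
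\[
J=\diag\big(a_e^2\Psi'(a_e)\big)-\sum_v(a_v/2)^2\,\Psi'(o_v/2)\,p_vp_v^\top=L+M,
\]
where
\[
(Lx)_e:=\sum_fc_{ef}(x_e-x_f)=\frac{a_e}2\sum_{v\in e}(x_e-p_v\cdot x),\qquad
M:=\diag(\chi(a_e))+\sum_v\kappa_v\,p_vp_v^\top .
\]
Here $\kappa_v:=\chi(a_v/2)-\chi(a_v)\in[0,\frac12]$ for $v\ne v_0$, and $\kappa_{v_0}:=-\kappa$ with $\kappa:=\chi(a_{v_0}/2)$. The absolute row sums of $M$ are at most $3$, whatever the weights are. The root contributes the only negative term, and the next lemma controls it.

\begin{lem}[Structure of the information matrix]\label{lem:J}
\leavevmode
\begin{enumerate}
\item[(a)] $J\succeq\rho(L+\frac12I)$. In particular, $F$ is strictly convex.
\item[(b)] $\Sigma$ has nonnegative entries and row sums at most $C$, and $\Sigma_{ef}\le C\sigma_e^2$ for all $e,f$.
\item[(c)] $\max\{\frac1{a_e+1},\frac1{3m}\}\le\sigma_e^2\le2/\rho$, and $\sum_e(\sigma_e^2-2)_+\le4/\rho$.
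\end{enumerate}
\end{lem}

\begin{proof}
Write $p:=p_{v_0}$, so that $\|p\|_2^2=1-\rho$. We first prove
\begin{equation}\label{eq:root}
x\cdot Jx\ge\frac{\kappa\rho}{1-\rho}\,(p\cdot x)^2 .
\end{equation}
With $y=Ax$ and $y_v=\sum_{f\ni v}y_f$, the left side equals $\sum_f\Psi'(a_f)y_f^2-\frac14\sum_v\Psi'(o_v/2)y_v^2$. Let $e=\{v_0,u\}$ be a heaviest edge at the root. We divide each coefficient $\Psi'(a_f)$ between the endpoints of $f$, as follows.
\begin{itemize}
\item The edge $e$ gives $\frac14\Psi'(a_e/2)$ to $v_0$ and $\frac14\Psi'((a_e+1)/2)$ to $u$.
\item An edge $f\ne e$ gives $1/(2a_f)$ to each endpoint outside $\{v_0,u\}$. It has at most one endpoint in $\{v_0,u\}$, and gives it $1/(2a_f)+\chi(a_f)/a_f^2$.
\end{itemize}
No edge gives more than $\Psi'(a_f)$ in total. If $v$ receives the shares $s_f$, then by Cauchy--Schwarz its contribution $\sum_{f\ni v}s_fy_f^2-\frac14\Psi'(o_v/2)y_v^2$ is nonnegative provided that
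\begin{equation}\label{eq:share}
\sum_{f\ni v}1/s_f\le4/\Psi'(o_v/2).
\end{equation}
For $v\notin\{v_0,u\}$, the left side is $2a_v$, and~\eqref{eq:share} follows from~\eqref{eq:dup}.

For $v=u$, put $t=(a_e+1)/2$ and $h=(a_u-a_e)/2$, so that $o_u/2=t+h$. For $f\ne e$ we have $1/s_f\le2a_f^2/(a_f+1)$. The left side of~\eqref{eq:share} is therefore at most $4/\Psi'(t)+8h^2/(2h+1)$. Let $\chi_0=\chi(t)$, and note that $t\ge\frac12$ and $\chi_0\le\chi(\frac12)=\frac{\pi^2}8-\frac12<\frac34$. Then
\begin{align*}
\frac1{\Psi'(t+h)}-\frac1{\Psi'(t)}
&\ge\frac{(t+h)^2}{t+h+\chi_0}-\frac{t^2}{t+\chi_0}
=h-\frac{\chi_0^2h}{(t+\chi_0)(t+h+\chi_0)}\\
&\ge h-\frac{9h}{20h+25}\ge\frac{2h^2}{2h+1},
\end{align*}
which proves~\eqref{eq:share} at $u$.

The contribution of the root is
\[
\sum_{f\ni v_0}\frac{a_f}2x_f^2+\chi(a_e/2)x_e^2+\sum_{f\ni v_0,\,f\ne e}\chi(a_f)x_f^2-\Big(\frac{a_{v_0}}2+\kappa\Big)(p\cdot x)^2 .
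\]
Every argument of $\chi$ here is at most $a_{v_0}/2$, so each of these values is at least $\kappa$. By Jensen's inequality the contribution is at least $\kappa(\sum_{f\ni v_0}x_f^2-(p\cdot x)^2)$. Cauchy--Schwarz now gives~\eqref{eq:root}.

Let $J_0:=J+\kappa pp^\top\succeq L+\frac12I$. Inequality~\eqref{eq:root} says that $J\succeq\rho J_0$, which proves (a).

The matrix $J_0$ is positive definite with nonpositive off-diagonal entries, so $\Sigma_0:=J_0^{-1}$ has nonnegative entries. The row sums of $J_0$ are at least $1/2$, so those of $\Sigma_0$ are at most $2$. If a column $g$ of $\Sigma_0$ is maximal at $f$, then $(J_0g)_f>0$. Hence each column is maximal on the diagonal. The Sherman--Morrison formula gives
\[
\Sigma=\Sigma_0+\frac{\kappa}{1-\kappa\,p\cdot\varphi}\,\varphi\varphi^\top,\qquad\varphi:=\Sigma_0p .
\]
The fraction lies in $[0,1/\rho]$ because $\kappa pp^\top\preceq(1-\rho)J_0$. Moreover $0\le\varphi_e\le(\Sigma_0)_{ee}\le2$ and $\|\varphi\|_1\le2$. This proves (b) and the last claim of (c).

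Finally, $\sigma_e^2=\max_{x\neq0}x_e^2/|x|_J^2$. Part (a) gives the upper bound in (c). Taking $x$ to be the indicator of $e$, or the all-ones vector, gives the lower bounds.
\end{proof}

\subsection{Non-asymptotic analysis of the likelihood}

When the weights are large, a perturbation that is small in $\|\cdot\|_\infty$ can still have a large nonlinear effect on the likelihood equations. We therefore need a norm that also measures local oscillation. Define the bilinear maps
\[
D(x,y)_e:=\sum_fc_{ef}(x_e-x_f)(y_e-y_f),\qquad
H(x,y)_e:=\frac{a_e}2\sum_{v\in e}\covar_{p_v}(x,y),
\]
and write $D(x):=D(x,x)$ and $B(x,y):=\Sigma H(x,y)$. A variance is at most the mean squared distance from any fixed point, so $H(x,x)\le D(x)$. Thus, for $Q\in\{D,H\}$,
\begin{equation}\label{eq:CS}
|Q(x,y)|\le\sqrt{D(x)D(y)}\quad\text{entrywise},\qquad\quad\sum_eD(x)_e=2\,x\cdot Lx\le C|x|_J^2 .
\end{equation}
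Set
\[
[x]:=\|\Sigma D(x)\|_\infty^{1/2},\qquad\|x\|_*:=\|x\|_\infty+[x].
\]
Since $\Sigma$ has nonnegative entries, $[\cdot]$ is a seminorm. It is a discrete analogue of the BMO norm used in fixed-point arguments for backward stochastic equations with quadratic growth~\cite{tev}.

\subsubsection{Deterministic and Gaussian estimates}

We have $D(x)=2x\,(Lx)-L(x^2)$. Substituting $L=J-M$ and applying $\Sigma$ gives
\begin{equation}\label{eq:energy}
\Sigma D(x)=2\Sigma\big(x\,(Jx)\big)-x^2+\Sigma\big(M(x^2)-2x\,(Mx)\big).
\end{equation}

\begin{lem}[Properties of the norm]\label{lem:norm}
For $x,y,s,t\in\R^E$ and $Q\in\{D,H\}$:
\begin{enumerate}
\item[(a)] $\|x\|_*\le C\sigma_*|x|_J$;
\item[(b)] $\sum_eD(x)_e\,t_e^2\le[x]^2|t|_J^2$;
\item[(c)] $\|\Sigma s\|_*\le C\,\big\|\Sigma|s|\big\|_\infty$;
\item[(d)] $\|\Sigma Q(x,y)\|_*\le C[x][y]$ and $|\Sigma Q(x,y)|_J\le C[x]\,|y|_J$.
\end{enumerate}
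\end{lem}

\begin{proof}
Part (a) follows from $|x_e|\le\sigma_e|x|_J$, from $\Sigma_{ef}\le\sigma_*^2$, and from~\eqref{eq:CS}.

For (b), the nonnegative matrix $\Sigma\,\diag(D(x))$ has row sums at most $[x]^2$. Its spectral radius is therefore at most $[x]^2$, and it is similar to $\Sigma^{1/2}\diag(D(x))\Sigma^{1/2}$.

For (c), let $x=\Sigma s$ and $r=\|\Sigma|s|\|_\infty$. Then $\|x\|_\infty\le r$, and every term on the right of~\eqref{eq:energy} is $O(r^2)$.

The first bound in (d) follows from (c),~\eqref{eq:CS} and Cauchy--Schwarz. For the second, use
\begin{equation}\label{eq:dual}
|\langle t,\Sigma Q(x,y)\rangle_J|=|t\cdot Q(x,y)|\le C\Big(\sum_eD(x)_e\,t_e^2\Big)^{1/2}|y|_J
\end{equation}
together with (b).
\end{proof}

\begin{lem}[The free field in the norm $\|\cdot\|_*$]\label{lem:gauss}
We have $\E\|\eta\|_*\le C(1+\omega)$. For every fixed $x$, we have $\E\|B(x,\eta)\|_*\le C\omega[x]$.
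\end{lem}

\begin{proof}
Let $u$ be a centered Gaussian vector with $\covar(u)\preceq b^2\Sigma$. By Lemma~\ref{lem:norm}(d), for fixed $x$,
\begin{equation}\label{eq:push}
\covar\big(\Sigma Q(x,u)\big)\preceq Cb^2[x]^2\,\Sigma,\qquad\text{so}\qquad\E\|\Sigma Q(x,u)\|_\infty\le Cb\,\omega[x].
\end{equation}
We now use the usual decoupling of a Gaussian quadratic form. Let $u'$ be an independent copy of $u$. Then $D(u)-D(u')=D(u+u',u-u')$ has the law of $2D(u,u')$. By Jensen's inequality and~\eqref{eq:push},
\[
\E\big([u]^2\big)\le\|\Sigma\,\E D(u)\|_\infty+2\,\E\|\Sigma D(u,u')\|_\infty\le\|\Sigma\,\E D(u)\|_\infty+Cb\,\omega\,\E\big([u]\big).
\]
Consequently
\begin{equation}\label{eq:self}
\E\big([u]^2\big)\le2\|\Sigma\,\E D(u)\|_\infty+Cb^2\omega^2 .
\end{equation}

Take $u=\eta$. We have $\E(\eta_e(J\eta)_e)=1$ and $\sigma_*^2\le C$, so~\eqref{eq:energy} gives $\|\Sigma\,\E D(\eta)\|_\infty\le C$. This proves the first claim.

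Now take $u=B(x,\eta)$, for which $b=C[x]$ is admissible. By~\eqref{eq:dual}, the covariance of $H(x,\eta)$ is at most $C\,\diag(D(x))$. Each coordinate of $s\mapsto\Sigma D(\Sigma s)$ is a nonnegative quadratic form. Writing $g_f$ for column $f$ of $\Sigma$, we obtain, entrywise,
\[
\Sigma\,\E D(u)\le C\sum_fD(x)_f\;\Sigma D(g_f).
\]
Here $0\le g_f\le\sigma_*^2$, and $Jg_f$ is the indicator of $f$. So~\eqref{eq:energy} gives
\[
\Sigma D(g_f)\le C\sigma_*^2\,(I+\Sigma+\Sigma|M|)\,g_f ,
\]
where $|M|$ is the entrywise absolute value. Since $\sum_fD(x)_fg_f=\Sigma D(x)$, it follows that $\|\Sigma\,\E D(u)\|_\infty\le C\sigma_*^2[x]^2\le C\omega^2[x]^2$. Now apply~\eqref{eq:push} and~\eqref{eq:self}.
\end{proof}

The second bound of Lemma~\ref{lem:gauss} has $\omega$ in place of $1+\omega$. When $\omega$ is small, this makes products of independent errors much smaller than our bound for the square of one error. The estimator of Section~\ref{sec:est} is built on this difference.

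\subsubsection{Expansions of the normalizing factor}

Define
\[
\Lambda(x):=F(A(1+x))-F(A)-(Ax)\cdot\nabla F(A),\qquad
S(x):=\Sigma\Big(A\big(\nabla F(Ae^x)-\nabla F(A)\big)\Big).
\]
The function $\Lambda$ is the cumulant generating function of $A(Y-\E Y)$.

\begin{lem}[Local expansions]\label{lem:exp}
\leavevmode
\begin{enumerate}
\item[(a)] If $\|x\|_\infty\le\frac12$, then $\Lambda(x)\le\frac12(1+C\|x\|_\infty)|x|_J^2$.
\item[(b)] If $\|x\|_*\le\frac12$, then $\big|s\cdot\nabla^2\Lambda(x)s-|s|_J^2\big|\le C\|x\|_*|s|_J^2$ for all $s$.
\item[(c)] If $\|x\|_*\le\frac12$, then $\|S(x)-x+\frac12B(x,x)\|_*\le C\|x\|_\infty\|x\|_*$.
\item[(d)] If $\|y\|_*\le c$, then $S(x)=y$ has a unique solution, and $\|x\|_*\le2\|y\|_*$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose $\|\log(A'/A)\|_\infty\le r\le1$, and use primes for objects attached to $A'$. The numbers $c_{ef}$ and $p_v(e)$ change by factors $1+O(r)$, and the values of $\chi$ change by $O(r)$. So $M'-M$ has absolute row sums $O(r)$, and Lemma~\ref{lem:J}(a) gives
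\begin{equation}\label{eq:stab}
|s\cdot(J'-J)s|\le Cr|s|_J^2 .
\end{equation}
For $A'=A(1+x)$, we also have $s\cdot\nabla^2\Lambda(x)s=|s/(1+x)|_{J'}^2$.

(a) For $\theta\in[0,1]$, the vector $y=x/(1+\theta x)-x$ satisfies $|y_e|\le C\|x\|_\infty|x_e|$ and $|y_e-y_f|\le C\|x\|_\infty|x_e-x_f|$. Hence $|y|_J^2\le y\cdot Ly+3\|y\|_2^2\le C\|x\|_\infty^2|x|_J^2$. Use this and~\eqref{eq:stab} in $\Lambda(x)=\int_0^1(1-\theta)\,x\cdot\nabla^2\Lambda(\theta x)x\,d\theta$.

(b) Let $g=1/(1+x)-1$, so that $|g|\le2|x|$ and $D(g)\le16D(x)$. By Lemma~\ref{lem:norm}(b),
\[
|sg|_J^2\le\|g\|_\infty^2\big(2\,s\cdot Ls+3\|s\|_2^2\big)+\sum_eD(g)_e\,s_e^2\le C\|x\|_*^2|s|_J^2 .
\]
Together with~\eqref{eq:stab}, this proves the claim.

(c) Let $L_\theta$, $M_\theta$ and $p_{v,\theta}$ correspond to the weights $Ae^{\theta x}$. Then
\[
JS(x)=\int_0^1e^{-\theta x}(L_\theta x+M_\theta x)\,d\theta .
\]
The mass term is $Mx+O(\|x\|_\infty^2)$ entrywise. Coordinate $e$ of $e^{-\theta x}L_\theta x$ is $\frac{a_e}2\sum_{v\in e}(x_e-p_{v,\theta}\cdot x)$, and
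\[
\frac{d}{d\theta}\,p_{v,\theta}\cdot x=\var_{p_{v,\theta}}(x)=(1+O(\|x\|_\infty))\var_{p_v}(x).
\]
Thus $JS(x)=Jx-\frac12H(x,x)+O(\|x\|_\infty D(x)+\|x\|_\infty^2)$ entrywise. Apply Lemma~\ref{lem:norm}(c).

(d) By (c) and Lemma~\ref{lem:norm}(d), $\|x-S(x)\|_*\le C\|x\|_*^2$. So $x\mapsto y+x-S(x)$ maps the ball $\|x\|_*\le2\|y\|_*$ into itself, and Brouwer's theorem gives a solution. It is unique because $F$ is strictly convex.
\end{proof}

\subsection{Insufficiency of fewer than $q^2/\epsilon^2$ trajectories}

We follow the H\'ajek--Le Cam plan of using a Gaussian prior and bounding the posterior mass of a cube~\cite[Chapter 8]{vdv}. The dimension can be much larger than $K$, so we do not approximate the posterior by a Gaussian in total variation. We compare curvatures instead.

\begin{thm}[Local lower bound]\label{thm:lower}
For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $A$ satisfy~\eqref{eq:rho} and let $\epsilon\le1/C_\gamma$. Consider an estimator based on $K$ trajectories of any length, finite or infinite. Suppose that under every $A'$ with $d(A,A')\le C_\gamma\epsilon$, it achieves $d(A',\hat A)\le\epsilon$ with probability at least $1-\delta$. Then
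\[
K\ge(1-\gamma)\,\frac{q(A,\delta)^2}{\epsilon^2}-C_\gamma .
\]
\end{thm}

\begin{proof}
Let $K_*:=q^2/\epsilon^2$. We may assume $K_*\ge C_\gamma$, so that $h:=\epsilon+K_*^{-1/2}$ can be made as small as we wish. Suppose, for a contradiction, that $K\le(1-\gamma)K_*$.

\emph{The prior.} Put $b:=\gamma K_*/4$, $\alpha:=\gamma/50$ and $N(x):=\max\{\|x\|_\infty/\epsilon,\ [x]/h\}$. By Lemma~\ref{lem:gauss} and~\eqref{eq:q}, $\E N(\eta/\sqrt b)\le C/\sqrt\gamma$. By Lemma~\ref{lem:norm}(a), $N$ is $\lambda$-Lipschitz with $\lambda=C\sigma_*/\epsilon$, and~\eqref{eq:q} gives $\sqrt b/\lambda\ge c\sqrt{\gamma\log(1/\delta)}$. By (T1), we can therefore choose $R$, depending only on $\gamma$ and $\rho_0$, such that
\[
\P\big(N(\eta/\sqrt b)>R\big)\le\alpha\delta,\qquad s:=R\sqrt b/\lambda\ge1,\qquad\Phi(s-1)\ge1-\alpha\delta .
\]
Let $X$ have the law of $\eta/\sqrt b$ conditioned on $\mathcal B:=\{N\le2R\}$, and let the true weights be $A'=A(1+X)$. Then $d(A,A')\le4R\epsilon\le C_\gamma\epsilon$ and $\P(N(X)>R)\le\alpha\delta$.

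\emph{The posterior.} Reveal the $K$ environments along with the trajectories. Given the environments, the law of the trajectories does not depend on $X$. The likelihood of $x$ is thus proportional to $\exp(K\xi\cdot x-K\Lambda(x))$, where $\xi$ is the sample mean of $A(Y-\nabla F(A))$.

On $\mathcal B$ we have $\|x\|_*\le4Rh$. By Lemma~\ref{lem:exp}(b), the gradient of $\Lambda-\frac12|\cdot|_J^2$ is $(\gamma/12)$-Lipschitz there, in the geometry of $J$, once $h$ is small. By (T4), $\Lambda|_{\mathcal B}$ has a convex extension $\tilde\Lambda$ to $\R^E$ such that $\frac12(1+\gamma/4)|x|_J^2-\tilde\Lambda(x)$ is also convex. The posterior is $\nu(\cdot\mid\mathcal B)$, where
\[
\nu\propto e^{-\mathcal V},\qquad\mathcal V(x):=K\tilde\Lambda(x)-K\xi\cdot x+\tfrac b2|x|_J^2 .
\]
With $b':=(1-\gamma/2)K_*$, both $\mathcal V-\frac b2|\cdot|_J^2$ and $\frac{b'}2|\cdot|_J^2-\mathcal V$ are convex.

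\emph{The mass of a cube.} If $d(A',\hat A)\le\epsilon$, then $X$ lies in the cube $\mathcal C$ with center $\hat A/A-1$ and half-width $\epsilon(1+2R\epsilon)$. After we translate that center to the origin, $\nu$ has a log-convex, and hence convex, density with respect to the law of $\eta/\sqrt{b'}$. For small $\epsilon$, (T3) gives
\[
\nu(\mathcal C)\le\P\big(\|\eta\|_\infty\le(1+2R\epsilon)\sqrt{1-\gamma/2}\;q\big)\le\P\big(\|\eta\|_\infty\le(1-\gamma/5)q\big).
\]
We have $q/\sigma_*\ge\Phi^{-1}(3/4)>5/8$. By (T1), the last probability is at most $1-\Phi(\Phi^{-1}(\delta)+\gamma/8)$. Since $\Phi$ is log-concave and $\delta\le1/2$,
\[
\Phi(\Phi^{-1}(\delta)+\gamma/8)\ge2\Phi(\gamma/8)\,\delta\ge(1+\gamma/11)\delta .
\]
Hence $\nu(\mathcal C)\le1-(1+\gamma/11)\delta$.

\emph{Removing the conditioning.} By Markov's inequality, $\nu(N\le R\mid\mathcal B)\ge1/2$ outside an event of probability at most $2\alpha\delta$. Suppose this holds, and let $u:=\Phi^{-1}(\nu(N\le R))$. By (T1), $2\Phi(u)\ge\nu(\mathcal B)\ge\Phi(u+s)\ge\Phi(u+1)$. The ratio $\Phi(u)/\Phi(u+1)$ is increasing and is below $1/2$ at $u=-1$. So $u>-1$, and $\nu(\mathcal B)\ge\Phi(s-1)\ge1-\alpha\delta$.

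The probability of success under the prior is therefore at most
\[
2\alpha\delta+\frac{1-(1+\gamma/11)\delta}{1-\alpha\delta}\le1-(1+\gamma/11-4\alpha)\delta<1-\delta .
\]
This contradicts the hypothesis.
\end{proof}

\subsection{Estimation via corrected likelihood equations}\label{sec:est}

For $y\in\R^E$, let $\mathrm{ML}(y)$ be the minimizer of the strictly convex function $A'\mapsto F(A')-A'\cdot y$, when it exists. Equivalently, $\nabla F(\mathrm{ML}(y))=y$. Applied to the sample mean of $Y$, this is the maximum likelihood estimator based on the environments.

Lemma~\ref{lem:exp}(c) suggests that its logarithmic error is close to $z+\frac12B(z,z)$, where $z$ is the linear term. The quadratic term is nonnegative and does not average out over the edges. This resembles the incidental-parameter bias of Neyman and Scott~\cite{ns}, and a bias of order $1/K$ is too large when $K\ll1/\epsilon$. We remove it by sample splitting, in the spirit of~\cite{dj,nr}. With three batches, the identity
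\begin{equation}\label{eq:cross}
B(z_i,z_i)-B(z_i-z_j,z_i-z_l)=B(z_i,z_j)+B(z_i,z_l)-B(z_j,z_l)
\end{equation}
shows that a correction built from differences between batches leaves only products of independent errors.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Corrected maximum likelihood (input: $K\ge3$ trajectories)
\smallskip\hrule
\begin{enumerate}
\item In each trajectory, let $\hat P_{ij}$ be the fraction of the exits from $i$ that go to $j$. Put $\hat Y_e:=\frac12\log(\hat P_{ij}\hat P_{ji})$ for $e=\{i,j\}$, or $\hat Y_e:=0$ if this is undefined.
\item Form three disjoint batches of $k:=\lfloor K/3\rfloor$ trajectories. Let $\bar Y_i$ be the mean of $\hat Y$ over batch $i$, and set $A_i:=\mathrm{ML}(\bar Y_i)$.
\item Repeat the following $\lceil\log_2(mK)\rceil$ times. For each $i$, with $\{i,j,l\}=\{1,2,3\}$, compute
\[
(b_i)_e:=\frac14\sum_{v\in e}\covar_{p_v(A_i)}\Big(\log\frac{A_i}{A_j},\ \log\frac{A_i}{A_l}\Big),
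\]
where $p_v(A_i)$ is the vector $p_v$ for the weights $A_i$. Then replace each $A_i$ by $\mathrm{ML}(\bar Y_i-b_i)$.
\item Return $\hat A:=(A_1A_2A_3)^{1/3}$. If some minimizer did not exist, return the all-ones vector.
\end{enumerate}
\hrule\medskip

The algorithm does not use $\epsilon$, $\delta$, $\rho_0$ or any bound on the weights.

\subsection{A matching sample complexity bound}

Let $\ell:=\log(48mK/\delta)$ and $\beta:=4e^{4/\ua}(\oa d_{\max}+1)^2/\ua^2$. Assume that $T\ge T_0$, where
\begin{equation}\label{eq:T0}
T_0:=120\,n\,(1+\oa)^2m^2K^2\ell^2\,\Big(\frac{8nmK}\delta\Big)^{4/\ua}\beta^{\diam+1}.
\end{equation}
In this subsection, put
\[
\tau:=q/\sqrt K,\qquad h:=\tau+K^{-1/2},
\]
and assume that $h$ is below a sufficiently small constant $c$. By Lemma~\ref{lem:J}(c) and~\eqref{eq:q}, we have $1/(mK)\le C\tau^2$.

\medskip
\noindent\textbf{Step 1. Recovering $Y$ from a finite trajectory.}

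We show that, with probability at least $1-\delta/4$, all $K$ trajectories satisfy
\begin{equation}\label{eq:step1}
\|A(\hat Y-Y)\|_\infty\le1/(mK).
\end{equation}
Let $\pi$ be the stationary distribution of $P$, and let $\pi_*:=\min_{i\sim j}\pi_iP_{ij}=\min_ew_e/\sum_vw_v$. We bound $\pi_*$ through negative moments along a path, an idea taken from~\cite{da}.

Fix a vertex $v$ and an edge $e$. Let $\Pi$ consist of the edges of a shortest path from $v$ to the nearer endpoint of $e$, followed by $e$. Then $|\Pi|\le\diam+1$. For each edge $f$ of $\Pi$, traversed from $i$ to $j$, we have $w_i/w_f\le1/U_f$ and $w_f\le w_j$. Hence $w_v/w_e\le\prod_{f\in\Pi}U_f^{-1}$.

Let $A':=A-(\ua/2)\ind_\Pi$. Since $\log t-1/t\le\Psi(t)\le\log t$, we have
\[
-\partial_fF(A')\le\log2+\log\frac2{\ua}+\frac2{\ua}+\log\frac{\oa d_{\max}+1}2=\frac12\log\beta .
\]
By convexity of $F$,
\[
\E\big((w_v/w_e)^{\ua/4}\big)\le e^{F(A')-F(A)}\le e^{\nabla F(A')\cdot(A'-A)}\le\beta^{\ua(\diam+1)/4}.
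\]
Apply Markov's inequality and a union bound over $v$, $e$ and the trajectories. With probability at least $1-\delta/8$, every environment satisfies
\begin{equation}\label{eq:pistar}
1/\pi_*\le n\,(8nmK/\delta)^{4/\ua}\beta^{\diam+1}.
\end{equation}

Condition on such an environment, and extend the trajectory to infinite length. Fix a directed edge $(i,j)$, and let
\[
\zeta:=\frac1{2(1+\oa)mK},\qquad r_0:=\Big\lceil\frac{3\ell}{\zeta^2P_{ij}}\Big\rceil .
\]
The successive exits from $i$ are independent, and their running frequencies form a reversed martingale. By Doob's inequality and the Chernoff bound, with probability at least $1-2e^{-\ell}$ the frequency of $j$ among the first $r$ exits lies in $(1\pm\zeta)P_{ij}$ for every $r\ge r_0$.

By the commute time identity~\cite{lp}, all expected hitting times are at most $m/\pi_*$. The expected return time to $i$ is $1/\pi_i$. So, from any state, the expected time to make $r_0$ exits from $i$ is at most
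\[
m/\pi_*+r_0/\pi_i\le5\ell/(\zeta^2\pi_*)=:t_0 .
\]
By~\eqref{eq:T0} and~\eqref{eq:pistar}, $T\ge6\ell t_0$. Applying Markov's inequality on $\lceil\ell\rceil$ consecutive blocks of length $\lceil et_0\rceil$ shows that the probability of fewer than $r_0$ exits is at most $e^{-\ell}$.

Over all directed edges and trajectories, these failures have probability at most $6mKe^{-\ell}=\delta/8$. Outside them $|\hat Y_e-Y_e|\le2\zeta$ for every $e$, which gives~\eqref{eq:step1}.

\medskip
\noindent\textbf{Step 2. Bounding the linear terms and their products.}

Let $\xi_i$ be the mean of $A(Y-\nabla F(A))$ over batch $i$, and let $z_i:=\Sigma\xi_i$. We show that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:step2}
\|z_i\|_\infty\le C\tau,\qquad\|z_i\|_*\le Ch,\qquad\|B(z_i,z_j)\|_*\le C\tau h\qquad\text{for all }i\ne j .
\end{equation}
By Lemma~\ref{lem:exp}(a),
\[
\E e^{\langle t,z_i\rangle_J}=e^{k\Lambda(t/k)}\le e^{C|t|_J^2/k}\qquad\text{if }\|t\|_\infty\le k/2 .
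\]
We remove the restriction on $t$ by truncating. Let $\tilde z_i:=z_i/\max\{1,\|z_i\|_\infty\}$. For any $t$, let $t'$ be its projection, in the norm $|\cdot|_J$, onto the cube $\{\|\cdot\|_\infty\le k/2\}$. Then $|t'|_J\le|t|_J$. The point $\frac k2\tilde z_i$ lies in this cube, so
\[
\big\langle t-t',\tfrac k2\tilde z_i\big\rangle_J\le\langle t-t',t'\rangle_J\le\tfrac14|t|_J^2 .
\]
Thus $\langle t,\tilde z_i\rangle_J\le\max\{0,\langle t',z_i\rangle_J\}+|t|_J^2/(2k)$, and
\[
\E e^{\langle t,\tilde z_i\rangle_J}\le2e^{C|t|_J^2/K}\qquad\text{for all }t\in\R^E .
\]
So (T2) applies to $\tilde z_i$ with $b=C/\sqrt K$. We take $u^2=C\log(1/\delta)$.

The norms $\|\cdot\|_\infty$ and $\|\cdot\|_*$ are $C\sigma_*$-Lipschitz. Lemma~\ref{lem:gauss} and~\eqref{eq:q} then give the first two bounds of~\eqref{eq:step2} for $\tilde z_i$. Conditionally on $\tilde z_i$, the seminorm $y\mapsto\|B(\tilde z_i,y)\|_*$ is $C\sigma_*[\tilde z_i]$-Lipschitz, by Lemma~\ref{lem:norm}(a) and (d). Its Gaussian mean is at most $C\omega[\tilde z_i]$, by Lemma~\ref{lem:gauss}. Applying (T2) to the independent vector $\tilde z_j$ gives the third bound for the truncated vectors. Finally, $\|\tilde z_i\|_\infty\le C\tau<1$ implies $\tilde z_i=z_i$.

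\medskip
\noindent\textbf{Step 3. Following the iteration.}

Assume~\eqref{eq:step1} and~\eqref{eq:step2}, and let $\hat z_i:=\Sigma(A(\bar Y_i-\nabla F(A)))$. By Lemma~\ref{lem:norm}(c), $\|\hat z_i-z_i\|_*\le C\tau^2$. Fix $C_1$ such that $\|\hat z_i\|_*\le C_1h$. Write $x_i:=\log(A_i/A)$ for the current errors, and $x_i^+$ for the errors after one more round. The initial errors solve $S(x_i)=\hat z_i$, and an update solves
\[
S(x_i^+)=\hat z_i-\Sigma(Ab_i).
\]

We claim that all the minimizers exist and that $\|x_i\|_*\le4C_1h$ in every round. This holds initially, by Lemma~\ref{lem:exp}(d). Suppose it holds now. Replacing $p_v(A_i)$ by $p_v$ in
\[
\covar_p(y,y')=\frac12\sum_{e,f}p(e)p(f)(y_e-y_f)(y'_e-y'_f)
\]
changes each coefficient by a factor $1+O(\|x_i\|_\infty)$. Therefore $Ab_i$ differs from $\frac12H(x_i-x_j,x_i-x_l)$ by at most $C\|x_i\|_\infty(D(x_1)+D(x_2)+D(x_3))$ entrywise. Lemma~\ref{lem:norm}(c) gives
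\begin{equation}\label{eq:corr}
\big\|\Sigma(Ab_i)-\tfrac12B(x_i-x_j,x_i-x_l)\big\|_*\le C\|x_i\|_\infty h^2 .
\end{equation}
In particular $\|\Sigma(Ab_i)\|_*\le Ch^2\le C_1h$, and Lemma~\ref{lem:exp}(d) proves the claim for the next round.

Let $\Delta:=\max_i\|x_i-z_i\|_*$, and define $\Delta^+$ in the same way. Then $\|x_i\|_\infty\le C\tau+\Delta$ and $\|x_i^+\|_\infty\le C\tau+\Delta^+$. Combine Lemma~\ref{lem:exp}(c) with~\eqref{eq:corr}, and use Lemma~\ref{lem:norm}(d) to replace each argument of $B$ by its linear term. We get
\[
\Big\|x_i^+-z_i-\tfrac12\big(B(z_i,z_i)-B(z_i-z_j,z_i-z_l)\big)\Big\|_*\le Ch(\tau+\Delta+\Delta^+).
\]
By~\eqref{eq:cross} and~\eqref{eq:step2}, $\Delta^+\le Ch(\tau+\Delta+\Delta^+)$. For small $h$ this gives $\Delta^+\le\Delta/2+C\tau h$.

Initially $\Delta\le Ch$, so after the last round $\Delta\le Ch/(mK)+C\tau h\le C\tau h$. With $\bar z:=(z_1+z_2+z_3)/3$, we have shown that, with probability at least $1-\delta/2$,
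\begin{equation}\label{eq:linear}
\|\log(\hat A/A)-\bar z\|_\infty\le C\tau h\qquad\text{and}\qquad\|\bar z\|_\infty\le C\tau .
\end{equation}

\medskip
\noindent\textbf{Step 4. Combining the estimates.}

\begin{thm}[Sample complexity for arbitrary weights]\label{thm:main}
Let $G$ be a connected simple graph and let $A\in(0,\infty)^E$ satisfy $\rho(A)\ge\rho_0>0$. Let $\epsilon,\gamma\in(0,1)$, $\delta\in(0,1/2]$ and $T\ge T_0$. The output of Algorithm~1 satisfies $d(A,\hat A)\le\epsilon$ with probability at least $1-\delta$ under either of the following conditions:
\begin{enumerate}
\item[(a)] $K\ge C\,(1+q^2/\epsilon^2)$;
\item[(b)] $\epsilon\le1/C_\gamma$ and $K\ge C_\gamma+(1+\gamma)\,\bar q^2/\epsilon^2$.
\end{enumerate}
Here $C$ depends only on $\rho_0$, and $C_\gamma$ only on $\rho_0$ and $\gamma$.
\end{thm}

\begin{proof}
We need $\|\log(\hat A/A)\|_\infty\le\log(1+\epsilon)$. Under either condition $h$ is small, so~\eqref{eq:linear} applies. Under (a), it bounds the error by $\epsilon/2\le\log(1+\epsilon)$ once the constant in (a) is large enough.

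Under (b), we have $\tau\le\epsilon$, and the remainder $C\tau h$ is at most $\gamma\epsilon/10$. Let $s:=(1-\gamma/5)\epsilon$. Since $s+\gamma\epsilon/10\le\log(1+\epsilon)$, it suffices to show that $\P(\|\bar z\|_\infty>s)\le\delta/2$.

Column $e$ of $\Sigma$ satisfies $\langle g_e,\bar z\rangle_J=\bar z_e$ and $|g_e|_J^2=\sigma_e^2$. By Lemma~\ref{lem:J}(b), $\|g_e\|_\infty\le C\sigma_e^2$. The Chernoff bound and Lemma~\ref{lem:exp}(a) give
\[
\P(\pm\bar z_e>s)\le\exp\Big(3k\Lambda\Big(\pm\frac{s\,g_e}{\sigma_e^2}\Big)-\frac{3ks^2}{\sigma_e^2}\Big)\le\exp\Big(-(1-Cs)\frac{3ks^2}{2\sigma_e^2}\Big)\le\exp\Big(-\frac{\bar q^2}{2\sigma_e^2}\Big).
\]
The last step uses $3k\ge K-2$ and $(1+\gamma)(1-\gamma/5)^2\ge1+\gamma/5$. Summing over edges and signs gives $\delta/2$.
\end{proof}

By~\eqref{eq:stab} and Anderson's inequality, $q$ varies only by a factor $1+O(C_\gamma\epsilon)$ over the neighborhood in Theorem~\ref{thm:lower}. For small $\epsilon$, we also have $\rho\ge\rho_0/2$ there. Since $K\ge1$ always, the two theorems show that the local minimax number of long trajectories is $\Theta(1+q^2/\epsilon^2)$ at every $A$.

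\begin{cor}[Three regimes]\label{cor:regimes}
Below, ``suffice'' refers to Algorithm~1 with $T\ge T_0$, and ``necessary'' is meant as in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(i)] For all weights, $C\epsilon^{-2}\log(4m/\delta)$ trajectories suffice. For fixed $\delta$, as $\epsilon\to0$ and $m\to\infty$, $(4+o(1))\epsilon^{-2}\log m$ suffice, uniformly in $G$ and $A$. The constant $4$ cannot be lowered.
\item[(ii)] Suppose $\oa$ stays bounded. As $\epsilon\to0$ and $m/\delta\to\infty$, $(1+o(1))q^2/\epsilon^2$ trajectories suffice and are necessary, uniformly in $G$ and $A$.
\item[(iii)] If $\ua\ge1$, then $C\big(1+\epsilon^{-2}(\ua^{-1/2}+m^{-1})\log(4m/\delta)\big)$ trajectories suffice.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The first claim follows from~\eqref{eq:q} and $\sigma_*^2\le2/\rho$. By Lemma~\ref{lem:J}(c), at most $C_\gamma$ edges have $\sigma_e^2>2+\gamma$. Hence
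\[
\bar q^2\le\max\{(4+2\gamma)\log(8m/\delta),\ C_\gamma\log(1/\delta)\},
\]
and Theorem~\ref{thm:main}(b) gives the second claim.

For sharpness, attach $m/2$ paths of length two to $v_0$. Give the inner edges weight $\theta$ and the outer edges weight $1/\theta$. Then $\rho=1-2/m$. An outer edge satisfies
\[
J_{ee}\le\frac\theta2+\chi\Big(\frac1\theta\Big)+2\Big(\chi\Big(\frac1{2\theta}\Big)-\frac12\Big),
\]
and the right side tends to $1/2$ as $\theta\to0$. The outer edges are pairwise disjoint. So, given $\eta$ on the inner edges, its values on the outer edges are independent with variance $1/J_{ee}$. Anderson's inequality gives $q^2\ge(2-o(1))J_{ee}^{-1}\log m$ as $m\to\infty$. Apply Theorem~\ref{thm:lower} with $\theta$ and $\gamma$ small.

(ii) By Lemma~\ref{lem:J}(c), all $\sigma_e^2$ lie in $[1/(\oa+1),2/\rho_0]$, so $\bar q\to\infty$. It is enough to show that $q\ge(1-o(1))\bar q$. Fix a small $\theta>0$, and let $c'$ denote positive constants depending on $\theta$, $\oa$ and $\rho_0$.

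Partition $E$ into a bounded number of classes of the form $\{s\le\sigma_e^2<(1+\theta)s\}$. By the definition of $\bar q$, some class has at least $c'\delta e^{r^2/2}$ edges, where $r^2:=\bar q^2/((1+\theta)s)$. The row sums of $\Sigma$ are bounded, so each edge has covariance above $\theta s$ with a bounded number of others. A greedy choice within the class therefore gives a set $E'$ of at least $c'\delta e^{r^2/2}$ edges with pairwise correlations at most $\theta$.

By Slepian's inequality, $\max_{e\in E'}\eta_e/\sigma_e$ stochastically dominates $\sqrt\theta Z_0+\sqrt{1-\theta}\max_{e\in E'}Z_e$, where the $Z$'s are independent standard normals. For large $r$, we have $|E'|(1-\Phi((1-\theta)r))\ge10\delta$. The event that $Z_0>-r$ and $\max_{e\in E'}Z_e>(1-\theta)r$ then has probability at least $\Phi(r)(1-e^{-10\delta})>\delta$. It follows that
\[
q\ge\big((1-\theta)^{3/2}-\sqrt\theta\big)(1+\theta)^{-1/2}\,\bar q .
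\]
Let $\theta\to0$.

(iii) Fix $e$, and choose a connected set $E'\ni e$ of $r:=\min\{m,\lceil\sqrt{\ua}\rceil\}$ edges. Join $e$ to $f\in E'$ by a shortest chain of adjacent edges of $E'$. The vertices where consecutive edges meet are distinct, by minimality. Two edges $f',f''$ meeting at $v$ satisfy $(x_{f'}-x_{f''})^2\le2a_v\var_{p_v}(x)/\ua$. Also $\sum_va_v\var_{p_v}(x)=2\,x\cdot Lx$. By Cauchy--Schwarz, $(x_e-x_f)^2\le4r\,(x\cdot Lx)/\ua$. Averaging over $f\in E'$ and using Lemma~\ref{lem:J}(a), we get
\[
x_e^2\le\frac2r\|x\|_2^2+\frac{8r}{\ua}\,x\cdot Lx\le C\big(\ua^{-1/2}+m^{-1}\big)|x|_J^2 .
\]
Thus $\sigma_*^2\le C(\ua^{-1/2}+m^{-1})$. Apply~\eqref{eq:q} and Theorem~\ref{thm:main}(a).
\end{proof}

\begin{rem}[Trajectory length for bounded weights]\normalfont
Treat $\ua$ and $\oa$ as constants, as in~\eqref{eq:DA}, and take $K$ as in Corollary~\ref{cor:regimes}(i). Then $T_0$ is at most $(C'd_{\max})^{2\diam}$ times a polynomial in $n/(\epsilon\delta)$, where $C'$ depends on $\ua$ and $\oa$. The dependence on $\delta$ can be removed at the cost of a constant factor in $K$. Run Algorithm~1 on an odd number $g$ of disjoint groups, each large enough for failure probability $1/(16m)$, and take the coordinatewise median. This fails with probability at most $(4m)^{-g/2}$, so $O(\epsilon^{-2}\log(4m/\delta))$ trajectories still suffice.
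\end{rem}

\begin{rem}[The condition at the root]\label{rem:root}\normalfont
Consider a path of two edges with $v_0$ in the middle and weights $(a,\theta)$. Then $\partial_a^2F=\frac14\big(\Psi'(a/2)-\Psi'((a+\theta)/2)\big)$, which tends to $0$ uniformly on $a\in[1,2]$ as $\theta\to0$. The Kullback--Leibler divergence between the environment laws for $a=1$ and $a=2$ therefore tends to $0$. So no bound on $K$ can be uniform over all weights without a condition such as~\eqref{eq:rho}.
\end{rem}

\section{Open Problems and Future Directions}

We have determined the number of long trajectories up to a constant factor for all weights. We have also found its leading constant for bounded weights and in the worst case. Two questions remain.

\medskip
\noindent\textbf{Question 1. The Leading Constant for Unbounded Weights}

Theorem~\ref{thm:lower} involves $q$, while Theorem~\ref{thm:main}(b) involves $\bar q$. The two can differ when the field $\eta$ has long-range correlations. Does Theorem~\ref{thm:main}(b) hold with $q$ in place of $\bar q$? By~\eqref{eq:linear}, this is essentially a question about comparing $\|\bar z\|_\infty$ with its Gaussian counterpart, with a constant tending to one and uniformly in the dimension.

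\medskip
\noindent\textbf{Question 2. Trajectory Length under Weak Reinforcement}

The length $T_0$ is exponential in the diameter, even when all weights are large and equal. How short can the trajectories be if a bounded number of them is to suffice, as in Corollary~\ref{cor:regimes}(iii)?

\end{document}
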